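# SHARP COMPLEXITY OF THE DESCENT YABE–TAKANO CONJUGATE GRADIENT METHODS AND A FIRST-POWER ZOUTENDIJK CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three descent Yabe–Takano methods of Dong, Li and He contain a restart threshold $\mu$ and a free vector $u_k$ in the modified secant equation. They converge however these are chosen, and we ask what the choice costs. Let the gradient be $L$-Lipschitz, let $\Delta$ be the initial optimality gap, and allow any Wolfe steps. With the other parameters fixed, the worst-case number of iterations needed to bring the gradient norm below a small $\epsilon$ has order $L\Delta\mu\epsilon^{-4}$ if $u_k$ is the step or the gradient difference. It has order $L\Delta\mu^2\epsilon^{-6}$ if $u_k$ is the new gradient. The lower bounds hold in two variables, for an Armijo constant at most $1/2$. With the last choice, the error can decay as slowly as $k^{-1/2}$ on an explicit analytic strongly convex function. The first upper bound rests on a Zoutendijk condition with the first power of the cosine, which also holds for the Hager–Zhang method. The same technique shows that the Polak–Ribière–Polyak method with exact line search, on smooth strongly convex functions, has an iteration bound linear in the condition number.

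**Mathematics Subject Classification.** 65K05, 90C26, 90C60.

**Keywords.** Yabe–Takano conjugate gradient method, modified secant equation, restart, Zoutendijk condition, worst-case complexity.

## 1. Introduction

We study the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ is continuously differentiable. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

A conjugate gradient (CG) method starts with $d_1=-g_1$ and takes steps $s_k=\alpha_kd_k$, $\alpha_k>0$. Unless stated otherwise, the steps satisfy the Wolfe conditions
$$f_k-f_{k+1}\ge-\rho_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\qquad 0<\rho_1<\sigma<1.\tag{1.2}$$
Let $\phi_k$ be the angle between $d_k$ and $-g_k$. The standard tool of convergence analysis is Zoutendijk's condition [20],
$$\sum_k\|g_k\|^2\cos^2\phi_k<\infty.\tag{1.3}$$

Yabe and Takano [15] built a CG method on the modified secant equation of [16, 17]. That equation adds to $y_k$ a correction computed from function values. The correction points along a vector $u_k$, which only has to satisfy $s_k^Tu_k\ne0$. Zheng, Liu and Lu [19] gave a descent version, the MYT method. Dong, Li and He [6] then proposed three descent methods, DYT1, DYT2 and YT–HZ, with a restart test governed by a constant $\mu$. They proved convergence on nonconvex functions.

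Their proof places no further restriction on $u_k$ or $\mu$, and their experiments use $u_k=s_k$ and $\mu=10^{20}$. This suggests a question: *if every choice converges, how does the cost of convergence depend on $u_k$ and $\mu$?* Inserting the estimates of [6] into the quantitative form of (1.3) gives $O(\epsilon^{-6})$ iterations for DYT1 and $O(\epsilon^{-10})$ for the other two methods, whatever $u_k$ is.

Complexity bounds for CG methods have mostly come from safeguards designed to produce them. See [2, 10] for nonconvex problems and [9] for convex ones. For the unmodified Polak–Ribière–Polyak (PRP) method with exact line search, the best bound we know is that of Das Gupta, Freund, Sun and Taylor [4], which is quadratic in the condition number. In the negative direction, Powell [14] showed that PRP can fail on nonconvex functions. Diao [5] gives recent counterexamples under arbitrary strong Wolfe constants.

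The following table answers the question. Here $L$ is the Lipschitz constant of $\nabla f$, $\Delta$ bounds $f_1-\inf f$, and the worst case is taken over functions and Wolfe steps.

| $u_k$ | Iterations to reach $\Vert g_k\Vert<\epsilon$ | Error on strongly convex $f$ |
|---|---|---|
| $s_k$ or $y_k$ | $\Theta(L\Delta\mu\,\epsilon^{-4})$ | linear decay |
| $g_k$ (DYT1 only) | $\Theta(L\Delta\mu\,\epsilon^{-4})$ | not treated |
| $g_{k+1}$ | $\Theta(L\Delta\mu^2\epsilon^{-6})$ | $\Theta(k^{-1/2})$ |

The table assumes that $\rho_1\le1/2$, that $\epsilon^2$ is small compared with $\mu$ and $L\Delta$, and that the DYT1 parameter $\xi$ is at most $L$. No choice of $u_k$ is worse than the last row. The first row follows from a strengthening of (1.3) that we have not found in the literature:
$$\sum_k\|g_k\|^2\cos\phi_k<\infty.\tag{1.4}$$

Section 2 estimates the angles $\phi_k$, and Section 3 proves (1.4) and the upper bounds. Section 4 carries the technique over to classical CG methods. Section 5 constructs the worst-case examples, and Section 6 concludes.

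## 2. Motivation and properties

Fix $\rho>0$ and put
$$\theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k,\qquad \lambda_k=y_k+\rho\,\frac{\max\{0,\theta_k\}}{s_k^Tu_k}\,u_k.\tag{2.1}$$
(The index of $u_k$ is shifted by one from that in [6].) All three directions of [6] have the form
$$\hat d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T\lambda_k}{s_k^T\lambda_k}s_k-\frac{g_{k+1}^Ts_k}{s_k^T\lambda_k}\,(\iota\lambda_k+\tau_ks_k),\tag{2.2}$$
with
$$\begin{array}{llll}
\text{DYT1:}&\iota=1,&\tau_k=\xi,&\xi\ge0,\\
\text{DYT2:}&\iota=1,&\tau_k=\zeta\|\lambda_k\|^2/s_k^T\lambda_k,&\zeta\ge0,\\
\text{YT–HZ:}&\iota=0,&\tau_k=\zeta\|\lambda_k\|^2/s_k^T\lambda_k,&\zeta>1/4.
\end{array}\tag{2.3}$$
For DYT2 and YT–HZ we set $\xi=0$ in all formulas below.

**Algorithm 2.1** (DYT methods [6]).

*Step 1.* Choose $x_1$ and $\mu>0$. Set $d_1=-g_1$ and $k=1$.

*Step 2.* If $g_k=0$, stop. Otherwise take a step along $d_k$ satisfying (1.2), and choose $u_k$ with $s_k^Tu_k\neq0$.

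*Step 3.* Set $d_{k+1}=\hat d_{k+1}$ if
$$\|\lambda_k\|\|d_k\|<\mu\quad\text{and}\quad\xi|g_{k+1}^Ts_k|\,\|d_k\|<\mu\|g_{k+1}\|.\tag{2.4}$$
Otherwise restart with $d_{k+1}=-g_{k+1}$. Increase $k$ by one and go to Step 2.

Let $N_\epsilon$ be the number of indices preceding the first $k$ with $\|g_k\|<\epsilon$. We call the choice of $u_k$ *regular* if, for some $U\ge1$ and all $k$,
$$\frac{\|u_k\|}{|s_k^Tu_k|}\le U\,\frac{\|y_k\|}{s_k^Ty_k}.\tag{2.5}$$
The choices $s_k$ and $y_k$ are regular with $U=1$. Any choice with $\|s_k\|\|u_k\|\le U|s_k^Tu_k|$ is also regular.

We use the notation
$$t_k=\frac1{\cos\phi_k},\quad p_k=-g_k^Ts_k=\frac{\|g_k\|\|s_k\|}{t_k},\quad T_k=\frac{\|s_k\|\|\lambda_k\|}{s_k^T\lambda_k},\quad H_k=\frac{\tau_k\|s_k\|^2}{s_k^T\lambda_k}.$$
The letter $K$ denotes positive constants, not always the same. They depend only on $\rho_1,\sigma,\zeta$ and, for regular choices, on $U$. Statements about $t_{k+1}$ presuppose $g_{k+1}\ne0$.

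**Lemma 2.2.** *For every choice of $u_k$, Algorithm 2.1 has the following properties.*

(i) $-g_k^Td_k\ge c_0\|g_k\|^2$ *and* $s_k^T\lambda_k\ge s_k^Ty_k\ge(1-\sigma)p_k>0$. *Here $c_0=1$ if $\iota=1$, and $c_0=1-1/(4\zeta)$ if $\iota=0$.*

(ii) $t_{k+1}\le T_k+\frac12\sqrt{H_k}$ *for DYT1, and* $t_{k+1}\le KT_k$ *for DYT2 and YT–HZ.*

(iii) $t_{k+1}\le K(1+\mu/\|g_k\|^2)$.

*Proof.* The descent inequality in (i) is from [6]; we recover it by induction along the way. If it holds at $k$, the rest of (i) follows from (1.2) and (2.1). After a restart, $t_{k+1}=1\le T_k$ and all claims are clear.

Suppose there is no restart. Put
$$g=\frac{g_{k+1}}{\|g_{k+1}\|},\quad d=\frac{d_{k+1}}{\|g_{k+1}\|},\quad s=\frac{s_k}{\|s_k\|},\quad\ell=\frac{\lambda_k}{s^T\lambda_k},\quad\gamma=g^Ts.$$
Then $\|\ell\|=T_k$, $\ell-s\perp s$, and
$$d=-g+(g^T\ell)s-\iota\gamma\ell-H_k\gamma s.$$

Let $\iota=1$. The matrix $S=\ell s^T-s\ell^T$ is skew-symmetric with norm $(T_k^2-1)^{1/2}$, and $d=-(I+S)g-H_k\gamma s$. Hence $-g^Td=1+H_k\gamma^2$ and $\|d\|\le T_k+H_k|\gamma|$. Therefore
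$$t_{k+1}\le\frac{T_k+H_k|\gamma|}{1+H_k\gamma^2}\le T_k+\tfrac12\sqrt{H_k}.\tag{2.6}$$
For DYT2 we have $H_k=\zeta T_k^2$, so (ii) follows.

Let $\iota=0$ and $z=T_k|\gamma|$. Then $-g^Td\ge1-z+\zeta z^2\ge c_0$ and $\|d\|\le T_k(2+\zeta z)$. The quotient $(2+\zeta z)/(1-z+\zeta z^2)$ is bounded on $z\ge0$, which proves (ii).

Finally, (2.4) shows that $T_k$, and for DYT1 also $H_k|\gamma|$, is smaller than
$$\frac{\mu}{d_k^T\lambda_k}\le\frac{\mu}{(1-\sigma)c_0\|g_k\|^2}.$$
With (ii) and the first inequality in (2.6), this gives (iii). ∎

Part (iii) limits how bad a direction can be. The next lemma says that, for a regular choice, a direction cannot remain bad unless the step is substantial.

**Lemma 2.3.** *If the choice of $u_k$ is regular, there is $C\ge1$, depending only on $\sigma,\zeta,U$, such that*
$$t_{k+1}\le C\,t_k\,\frac{\|y_k\|+\sqrt{\xi p_k}}{\|g_k\|}.\tag{2.7}$$

*Proof.* By (2.1) and (2.5),
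$$\|\lambda_k\|\le U\frac{\|y_k\|}{s_k^Ty_k}\big(s_k^Ty_k+\rho\max\{0,\theta_k\}\big)=U\frac{\|y_k\|}{s_k^Ty_k}\,s_k^T\lambda_k.$$
Using $s_k^Ty_k\ge(1-\sigma)p_k$ and $\|s_k\|=p_kt_k/\|g_k\|$, we obtain
$$T_k\le\frac{Ut_k\|y_k\|}{(1-\sigma)\|g_k\|},\qquad\text{and for DYT1}\quad H_k\le\frac{\xi p_kt_k^2}{(1-\sigma)\|g_k\|^2}.$$
Now apply Lemma 2.2(ii). ∎

## 3. Complexity of the DYT methods

**Assumption 3.1.** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, the value $f_*=\inf f$ is finite, and $f_1-f_*\le\Delta$.

Under this assumption, (1.2) gives $\sum p_k\le\Delta/\rho_1$. Also $(1-\sigma)p_k\le s_k^Ty_k\le L\|s_k\|^2$, which yields the usual estimate
$$p_k\ge\frac{(1-\sigma)\|g_k\|^2}{Lt_k^2}.\tag{3.1}$$

The distinction between long and short steps in the next proof goes back to Property (∗) of Gilbert and Nocedal [7].

**Theorem 3.2** (first-power Zoutendijk condition). *Let Assumption 3.1 hold. Every descent method satisfying (1.2) and (2.7), and stopping only at a zero gradient, has*
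$$\sum_k\|g_k\|^2\cos\phi_k\le\frac{128\,C^2}{\rho_1}(L+\xi)\Delta.\tag{3.2}$$
*In particular, this holds for Algorithm 2.1 with a regular choice of $u_k$.*

*Proof.* Put $W_k=\|g_k\|^2/t_k$. Call $k$ *long* if $\|y_k\|+\sqrt{\xi p_k}\ge\|g_k\|/(4C)$, and *short* otherwise.

If $k$ is long, then either $L\|s_k\|\ge\|y_k\|\ge\|g_k\|/(8C)$ or $\xi p_k\ge\|g_k\|^2/(64C^2)$. In the first case $W_k\le8CLp_k$, and in the second $W_k\le64C^2\xi p_k$. Thus
$$W_k\le64C^2(L+\xi)p_k.$$

If $k$ is short, then $\|g_{k+1}\|\ge\frac34\|g_k\|>0$, and (2.7) gives $t_{k+1}\le t_k/4$. Hence $W_{k+1}\ge2W_k$.

Since $t_k\ge1$, every maximal block of short indices is finite and is followed by a long index $j$. The sum of $W_k$ over that block is at most $W_j$. So $\sum W_k$ is at most twice the sum over the long indices, and (3.2) follows. ∎

**Theorem 3.3.** *Let Assumption 3.1 hold, and put $M=1+\mu/\epsilon^2$. Algorithm 2.1 satisfies:*

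(i) $N_\epsilon\le KL\Delta M^2/\epsilon^2$ *for every choice of $u_k$;*

(ii) $N_\epsilon\le K(L+\xi)\Delta M/\epsilon^2$ *for a regular choice;*

(iii) *the bound in* (ii) *for DYT1 with $u_k=g_k$.*

*Proof.* For $k\le N_\epsilon$ we have $\|g_k\|\ge\epsilon$, and Lemma 2.2(iii) gives $t_k\le KM$. Summing (3.1) proves (i), and (3.2) proves (ii).

For (iii), we show that every $k<N_\epsilon$ satisfies
$$\frac1{t_{k+1}}-\frac1{t_k}\ge\frac1{KM}-\frac{K(L+\xi)p_k}{\epsilon^2}.\tag{3.3}$$
Since $t_1=1$, the partial sums of the left side are nonpositive. Hence (3.3) bounds $N_\epsilon-1$ as required. The additive $1$ is absorbed because $N_\epsilon\geq1$ implies $\Delta\ge\epsilon^2/(2L)$.

If $\|y_k\|\ge\frac12(1-\sigma)\|g_k\|$, then $1/t_k\le KLp_k/\epsilon^2$. In this case (3.3) follows from $t_{k+1}\le KM$.

Suppose instead that $\|y_k\|<\frac12(1-\sigma)\|g_k\|$. Then $(1-\sigma)p_k\le\|s_k\|\|y_k\|$ gives $t_k>2$, so (3.3) holds after a restart. If there is no restart, write
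$$\lambda_k=y_k-cg_k\quad(c\ge0),\qquad z=s_k^Ty_k/p_k\ge1-\sigma,$$
so that $s_k^T\lambda_k=(z+c)p_k$. Put $X=z/(4(z+c))$ and $Y=\xi p_k/(4z\|g_k\|^2)$. Then
$$\frac{T_k}{t_k}=\frac{\|\lambda_k\|}{(z+c)\|g_k\|}\le1-2X,\qquad\frac{\sqrt{H_k}}{2t_k}=2\sqrt{XY}\le X+Y.$$
Lemma 2.2(ii) and the inequality $1/x\ge2-x$ give
$$\frac1{t_{k+1}}-\frac1{t_k}\ge\frac{X-Y}{t_k}.$$
Here $Y/t_k\le K\xi p_k/\epsilon^2$. Moreover, $c\le1+\|\lambda_k\|/\|g_k\|$ and $t_k\le\|d_k\|/\|g_k\|$, so (2.4) gives $ct_k\le t_k+\mu/\epsilon^2$. Therefore $t_k/X=4t_k(1+c/z)\le KM$, and (3.3) follows. ∎

For convex $f$, we have [11, Theorem 2.1.5]
$$f(x')\ge f(x)+\nabla f(x)^T(x'-x)+\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2.\tag{3.4}$$
With this inequality the cosine can be removed altogether, on average. The passage from a product to a sum below is borrowed from Powell's analysis of BFGS [12].

Put $r_k=f_k-f_*$. Let $R$ bound the distance from a fixed minimizer to the points of the level set $\{f\le f_1\}$.

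**Theorem 3.4.** *Let Assumption 3.1 hold, and let $f$ be convex with bounded level sets.*

(i) *For a regular choice of $u_k$, we have $r_{N+1}\le K(L+\xi)R^2/N$. If $f$ is $m$-strongly convex, then*
$$r_{N+1}\le\exp\Big(-\frac{mN}{K(L+\xi)}\Big)\,r_1.$$

(ii) *For every choice of $u_k$, if $f$ is $m$-strongly convex, then*
$$\limsup_{k\to\infty}\sqrt k\,r_k\le K\mu L^{1/2}m^{-3/2}.$$

*Proof.* We may assume that no gradient involved vanishes.

(i) Put $a_k=(f_k-f_{k+1})/\|g_k\|^2$. By (3.4), $\|y_k\|^2\le2Lp_k$. Hence (2.7) and (1.2) give
$$a_k\ge\bar a\Big(\frac{t_{k+1}}{t_k}\Big)^2,\qquad\bar a=\frac{\rho_1}{3C^2(L+\xi)}.\tag{3.5}$$
The product telescopes, and $t_{N+1}\ge1=t_1$. The arithmetic–geometric mean inequality now yields $\sum_{k\le N}a_k\ge N\bar a$.

Convexity gives $\|g_k\|\ge r_k/R$, so $1/r_{k+1}-1/r_k\ge a_k/R^2$. Strong convexity gives $\|g_k\|^2\ge2mr_k$, so $0\le r_{k+1}/r_k\le1-2ma_k$. Consequently,
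$$r_{N+1}\le\frac{R^2}{N\bar a},\qquad\text{and in the strongly convex case}\quad r_{N+1}\le(1-2m\bar a)^Nr_1.\tag{3.6}$$

(ii) Both $\|g_{k-1}\|^2$ and $\|g_k\|^2$ are at least $2mr_k$. By (3.1) and Lemma 2.2(iii),
$$r_k-r_{k+1}\ge\frac{mr_k}{KL}\Big(1+\frac\mu{mr_k}\Big)^{-2}.$$
Thus $r_k\to0$. Once $mr_k\le\mu$, we get
$$r_{k+1}^{-2}-r_k^{-2}\ge\frac{2(r_k-r_{k+1})}{r_k^3}\ge\frac{m^3}{KL\mu^2}.$$
Summation completes the proof. ∎

## 4. Generalization of the technique

Theorems 3.2 and 3.4(i) use the direction only through (2.7). They therefore apply to methods with neither the correction (2.1) nor the test (2.4).

**Theorem 4.1.** *Let Assumption 3.1 hold, let $d_1=-g_1$, and let the steps satisfy (1.2). Fix one line of (2.3). Suppose that each $d_{k+1}$ is a convex combination of $-g_{k+1}$ and the vector (2.2) formed with $\lambda_k=y_k$. Then (3.2) holds, and for convex $f$ with bounded level sets so do the bounds of Theorem 3.4(i). Moreover:*

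(i) *if $\sum\cos\phi_k=\infty$, then $\liminf\|g_k\|=0$;*

(ii) *if $\cos\phi_k\ge c\min\{1,\|g_k\|^r\}$ for all $k$, where $c,r>0$, then $N_\epsilon\le K(L+\xi)\Delta/(c\,\epsilon^{2+r})$ for $\epsilon\le1$.*

*Proof.* For $t\ge1$, the set $\{d:\|g_{k+1}\|\|d\|\le-t\,g_{k+1}^Td\}$ is a convex cone containing $-g_{k+1}$. So the convex combination preserves the bounds of Lemma 2.2(i) and (ii). The proof of Lemma 2.3 then gives (2.7) with $U=1$. Claims (i) and (ii) follow from (3.2). ∎

This covers the three-term Hestenes–Stiefel method [18], the Hager–Zhang method with its truncation [8] ($\iota=0$, $\zeta=2$), and the untruncated Dai–Kou method [3] ($\iota=0$, $\zeta=1$). Any restart rule may be added. Under the safeguard in (ii), the classical estimate (3.1) gives only $O(\epsilon^{-2-2r})$.

With exact line search the constants become explicit.

**Theorem 4.2.** *Let $f$ be convex, with $L$-Lipschitz gradient and bounded level sets. The PRP method with exact line search and $d_1=-g_1$ satisfies $r_{N+1}\le2LR^2/N$. If $f$ is $m$-strongly convex, then*
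$$r_{N+1}\le(1-m/L)^N\,r_1.$$

*Proof.* Here $g_{k+1}^Ts_k=0$, so the PRP direction is (2.2) with $\lambda_k=y_k$, $\iota=1$ and $\tau_k=0$. Since $s_k^Ty_k=p_k$, the calculation leading to (2.6) gives
$$t_{k+1}\le T_k=t_k\|y_k\|/\|g_k\|.$$
By (3.4) with $x=x_{k+1}$ and $x'=x_k$, we have $f_k-f_{k+1}\ge\|y_k\|^2/(2L)$. Thus (3.5), and hence (3.6), holds with $\bar a=1/(2L)$. ∎

The bound in [4] is the factor $\big((1-(m/L)^2)/(1+(m/L)^2)\big)^2$ per iteration. It gives $O((L/m)^2\log(1/\epsilon))$ iterations for relative error $\epsilon$. Theorem 4.2 lowers this to $O((L/m)\log(1/\epsilon))$. It does so by bounding the progress of the whole run, whereas the factor in [4] bounds each single step.

## 5. Worst-case examples

Throughout this section, $n=2$ and $\rho_1\le1/2$.

### 5.1. The exponent 4

The steps in this example are nearly collinear and the gradients nearly perpendicular to them, as in Powell's examples [14]. As in [1], we prescribe the iterates first and interpolate afterwards.

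**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. If $\epsilon^2\le c\min\{\mu,L\Delta\}$, there is a $C^\infty$ function with bounded level sets, satisfying Assumption 3.1, on which all three DYT methods have a run with*
$$N_\epsilon\ge c\,L\Delta\mu\,\epsilon^{-4}.$$
*Each of the steps counted ends at the first local minimizer on the search ray and has $\theta_k=0$. The bound therefore holds for every $\rho$ and every choice of $u_k$ that is defined at such steps.*

*Proof.* **The data.** Fix an odd $j\ge5$ and let $a=\pi2^{-j}$. Define $b\in(a,2a)$ by $\sin b=\frac{1+\sqrt5}2\sin a$. Then
$$\sin(a+b)\sin(b-a)=\sin^2b-\sin^2a=\sin a\sin b.\tag{5.1}$$
Let $\delta_k=(-1)^{k-1}\pi2^{-k}$ for $k\le j$. From index $j$ on, let $\delta_k$ run periodically through $a,b,-a,-b$.

Put $\psi_0=-\pi/2$ and $\psi_k=\psi_{k-1}+\delta_k$, so that $|\psi_k|\le\pi/3$ for $k\ge1$. Let $v_k=(\cos\psi_k,\sin\psi_k)$ and $v_k^\perp=(-\sin\psi_k,\cos\psi_k)$. Starting from $\omega_1=1$, $x_1=0$ and $f_1=0$, define
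$$\omega_{k+1}=\omega_k\frac{\sin(\delta_k+\delta_{k+1})}{\sin\delta_k},\quad g_k=-\frac{\omega_k}{\sin\delta_k}v_{k-1}^\perp,\quad x_{k+1}=x_k+v_k,\quad f_{k+1}=f_k-\frac{\omega_k}2.$$
All $\omega_k$ are positive, $g_1=-v_1$, and
$$g_k^Tv_k=-\omega_k,\qquad g_{k+1}^Tv_k=0,\qquad y_k^Tv_{k+1}=0,\qquad\theta_k=0.\tag{5.2}$$

The ratio $\|g_{k+1}\|/\|g_k\|=|\sin(\delta_k+\delta_{k+1})/\sin\delta_{k+1}|$ equals $1$ for $k<j$. By (5.1), it then alternates between $\sin(a+b)/\sin b\in(1,2)$ and its reciprocal. Thus $1\le\|g_k\|\le2$, and $\omega_k\le2|\sin\delta_k|$.

By (5.2), the steps satisfy (1.2). Also $\hat d_{k+1}$ is orthogonal to $y_k\neq0$ and has $g_{k+1}^T\hat d_{k+1}=-\|g_{k+1}\|^2$. It is therefore a positive multiple of $v_{k+1}$. As long as there is no restart, the methods can follow these data, with
$$\|d_k\|=\frac{\|g_k\|}{|\sin\delta_k|}\le\frac\pi a,\qquad\|\lambda_k\|\|d_k\|<\frac{13}a.\tag{5.3}$$

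**The function.** Let $B_1=I$, and for $k\ge2$ let
$$B_k=\omega_{k-1}I+\frac{\omega_k-\omega_{k-1}}{\sin2\delta_k}\big(v_{k-1}v_{k-1}^{\perp T}+v_{k-1}^\perp v_{k-1}^T\big).$$
Then $v_k^TB_kv_k=\omega_k$ and $v_{k-1}^TB_kv_{k-1}=\omega_{k-1}$. Since $|\delta_{k-1}|\le2|\delta_k|\le\pi/2$, we have $\|B_k\|\le5$. Put
$$Q_k(x)=f_k+g_k^T(x-x_k)+\tfrac12(x-x_k)^TB_k(x-x_k).$$
At the point $x_k+\alpha v_k$, both $Q_k$ and $Q_{k+1}$ equal $f_{k+1}+\frac12\omega_k(\alpha-1)^2$.

Fix $N$. The first coordinates $x_k^{(1)}$ increase by amounts in $[1/2,1]$. Choose a smooth partition of unity $\chi_1,\dots,\chi_{N+1}$ on $\mathbb R$, with first and second derivatives bounded by absolute constants. We require that $\chi_k=1$ near $x_k^{(1)}$, and that only $\chi_k$ and $\chi_{k+1}$ are nonzero on $[x_k^{(1)},x_{k+1}^{(1)}]$. Outside these intervals, $\chi_1=1$ on the left and $\chi_{N+1}=1$ on the right. Let
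$$F_0(x)=\sum_k\chi_k(x^{(1)})\,Q_k(x).$$
On the ball of radius $4$ about $x_i$, only terms with $|k-i|\le9$ contribute. So $F_0-f_i$ and its first two derivatives are bounded there by an absolute constant.

Next, take a nonnegative mollifier of radius $1$. Let $G$ be the mollification of $\min_{k\le N+1}\{f_k+2\|x-x_k\|\}$. This minimum is $2$-Lipschitz, coercive and at least $f_{N+1}$. It equals $f_i$ at $x_i$, because $|f_k-f_i|\le|k-i|\le2\|x_k-x_i\|$. Let $\chi$ be the mollified indicator function of the set of points within distance $3$ of $\{x_1,\dots,x_{N+1}\}$. Define
$$F=G+\chi\,(F_0-G).$$

The function $F$ is smooth and coercive. It equals $Q_k$ near $x_k$. It also equals the parabola above on $[x_k,x_{k+1}]$ and slightly beyond $x_{k+1}$. For an absolute constant $K_1$, we have $\|\nabla^2F\|\le K_1$ and $F\ge f_{N+1}-K_1$. Since $\sum_{k\le j}\omega_k\le\pi$ and $\omega_k\le4a$ for $k>j$,
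$$F(x_1)-\inf F\le K_1+2+2aN.$$

**Scaling.** Take $f(x)=(K_1\epsilon^2/L)\,F\big(Lx/(K_1\epsilon)\big)$. Its gradient is $L$-Lipschitz, and all gradients and directions above are multiplied by $\epsilon$.

Choose the largest odd $j$ with $a\ge13\epsilon^2/\mu$. For small $c$ we have $j\ge5$, and $a<52\epsilon^2/\mu$. By (5.3) and $g_{k+1}^Ts_k=0$, no restart occurs. Finally, take $N=\lfloor L\Delta/(4K_1a\epsilon^2)\rfloor$. For small $c$, the initial gap is at most $\Delta$ and $N\ge cL\Delta\mu\epsilon^{-4}$. ∎

In this run $\cos\phi_k\ge\sin a$, so $\sum\|g_k\|^2\cos^r\phi_k$ is at least a constant times $L\Delta a^{r-1}$. Letting $\mu\to\infty$ shows that the first power in (3.2) cannot be replaced by any $r<1$.

### 5.2. The exponent 6

If $u_k=g_{k+1}$, the denominator in (2.1) measures the error of the line search. A tiny error can then steer the next direction. The resulting behaviour resembles the jamming of the Fletcher–Reeves method described by Powell [13].

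Let $m>0$, $\kappa\ge30$ and $0<\nu\le1/10$. Define
$$A=m\,\mathrm{diag}(\kappa,1),\qquad q(x)=\tfrac12x^TAx,\qquad f=q+\nu\big(\sqrt{1+q}-1\big).\tag{5.4}$$

**Theorem 5.2.** *Let $u_k=g_{k+1}$. Let $\eta>0$ be sufficiently small in terms of $\sigma$, $\zeta$ and $\xi/m$, and let $\nu\le\eta/(16\rho)$. Start at $x_1=A^{-1}(w_1,w_1)^T$, where $w_1>0$ and $40w_1^2\le\mu$. Each DYT method has an infinite run on (5.4), without restarts, whose steps satisfy (1.2) and $|g_{k+1}^Ts_k|\le\eta p_k$. In this run the numbers $w_k=m\,x_k^{(2)}$ satisfy $0<w_k\le\|g_k\|$ and*
$$w_k^{-4}\le3w_1^{-4}+\frac{135000\,k}{\kappa\mu^2}.\tag{5.5}$$

*Proof.* **The function.** Let $q_0$ be the minimum of $q$ on the line $x+\alpha s$. Along this line,
$$\frac{d^2}{d\alpha^2}\sqrt{1+q}=\tfrac12s^TAs\,(1+q_0)(1+q)^{-3/2}.\tag{5.6}$$
Hence $A\preceq\nabla^2f\preceq1.05A$. The gradient is $Ax$ times a factor in $[1,1.05]$, and this factor decreases as $q$ increases.

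Integration by parts gives
$$\theta_k=\int_0^1(6\alpha-3)\,s_k^T\nabla^2f(x_k+\alpha s_k)s_k\,d\alpha.$$
If the step does not pass the line minimizer, then (5.6) is strictly increasing along it. In that case
$$0<\theta_k\le\nu\,s_k^Ty_k\le\nu p_k.\tag{5.7}$$

**The induction.** Let $a_1=b_1=1$ and $a_{k+1}=\max\{a_k/2,\,40w_k^2/\mu\}$. We maintain the following properties, all of which hold at $k=1$:

- $Ax_k=w_k\big((-1)^{k-1}b_k,\,1\big)$, and $d_k$ is a positive multiple of $v_k=\big((-1)^k,\,-a_k\big)$;
- $40w_k^2/\mu\le a_k\le1$ and $(1-\eta)a_k\le b_k\le\min\{1,2a_k\}$;
- $-g_k^Td_k\le2\|g_k\|^2$.

In particular, $a_k/2\le a_{k+1}\le a_k$. By symmetry, we may assume that $k$ is even.

For $b\in[(1-\eta)a_k,a_k)$, take the point $x_{k+1}$ on the search ray with $Ax_{k+1}=w_{k+1}(b,1)$. Direct calculation gives
$$0<1-\frac{w_{k+1}}{w_k}=\frac{a_k(b+b_k)}{\kappa+a_kb}\le\frac{3a_k^2}\kappa\le\frac1{10}.\tag{5.8}$$
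Write $g_k=h(-b_k,1)$ and $g_{k+1}=h'(b,1)$. Then $0.9\le h'/h\le1.05$, and both $h$ and $h'$ lie in $[0.9w_k,1.05w_k]$. The relative error of the line search is
$$e=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}=\frac{h'(a_k-b)}{h(a_k+b_k)}\in(0,\eta].$$
By (2.1) and (5.7), $f_k-f_{k+1}=\frac12(1+e)p_k+\theta_k/6>p_k/2$. So all these steps satisfy (1.2) when $\eta\le\sigma$. Furthermore,
$$\lambda_k=(1-E)g_{k+1}-g_k,\qquad E=\frac{\rho\theta_k}{e\,p_k}>0.$$

At $b=(1-\eta)a_k$ we have $e\ge\eta/4$, so $E\le1/4$ by (5.7). As $b\to a_k$, we have $E\to\infty$. Let $J$ be the interval from $(1-\eta)a_k$ to the first $b$ at which $E=4$. On $J$,
$$\|\lambda_k\|\le6w_k,\qquad s_k^T\lambda_k\ge p_k/2,\qquad p_k\le\|g_k\|\|y_k\|/m\le5w_k^2/m.$$
Consequently $\tau_kp_k\le K'w_k^2$, where $K'$ depends only on $\zeta$ and $\xi/m$. From (2.2),
$$\lambda_k^T\hat d_{k+1}=e\Big(\frac{\iota p_k\|\lambda_k\|^2}{s_k^T\lambda_k}+\tau_kp_k\Big),$$
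$$-g_{k+1}^T\hat d_{k+1}=\|g_{k+1}\|^2+\frac{ep_k}{s_k^T\lambda_k}\big((1-\iota)g_{k+1}^T\lambda_k+e\tau_kp_k\big).$$
For $\eta$ small, independently of $k$, these identities imply on $J$ that
$$\tfrac12\|g_{k+1}\|^2\le-g_{k+1}^T\hat d_{k+1}\le2\|g_{k+1}\|^2,\qquad|\lambda_k^T\hat d_{k+1}|\le\tfrac18|g_{k+1}^T\hat d_{k+1}|.$$

Put $E'=E+\lambda_k^T\hat d_{k+1}/g_{k+1}^T\hat d_{k+1}$. This is continuous in $b$, and $|E'-E|\le1/8$. The vector $\hat d_{k+1}$ is orthogonal to $(1-E')g_{k+1}-g_k$, which is nonzero because the two gradients are linearly independent. The descent direction $v_{k+1}=(-1,-a_{k+1})$ is orthogonal to the same vector exactly when
$$E'=1+\frac{h(b_k-a_{k+1})}{h'(b+a_{k+1})}.\tag{5.9}$$

The right side of (5.9) stays in $[1/2,3]$. The left side is at most $3/8$ at one end of $J$ and at least $31/8$ at the other. So (5.9) has a solution in $J$, which we take as $b_{k+1}$. Then $\hat d_{k+1}$ is a positive multiple of $v_{k+1}$.

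It remains to check (2.4). The induction hypothesis gives $\|d_k\|\le4\sqrt2\,h/a_k\le6w_k/a_k$. Hence
$$\|\lambda_k\|\|d_k\|\le36w_k^2/a_k<\mu.$$
For small $\eta$, we also have $\xi|g_{k+1}^Ts_k|=\xi ep_k\le6w_k\|g_{k+1}\|$, which gives the second test. Thus $d_{k+1}=\hat d_{k+1}$, and the three properties hold at $k+1$.

**The rate.** Since $w_{k+1}\ge0.9w_k$, induction gives $a_k\le\max\{2^{1-k},50w_k^2/\mu\}$. Use (5.8) and the inequality $(1-x)^{-4}\le1+6x$ on $[0,0.1]$ to obtain
$$w_{k+1}^{-4}\le\Big(1+\frac{18}\kappa4^{1-k}\Big)w_k^{-4}+\frac{45000}{\kappa\mu^2}.$$
The product of the factors in parentheses is at most $\exp(24/\kappa)<3$. This proves (5.5). ∎

**Corollary 5.3.** *Let $u_k=g_{k+1}$.*

(i) *If $160\epsilon^2\le\mu$ and $240\epsilon^2\le L\Delta$, each DYT method has a run on a convex analytic function satisfying Assumption 3.1 with*
$$N_\epsilon\ge\big\lfloor L\Delta\mu^2/(1.6\cdot10^6\,\epsilon^6)\big\rfloor.$$

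(ii) *On the fixed function of Theorem 5.2, $\liminf\sqrt k\,r_k\ge\mu\sqrt\kappa/(800m)$, and the series (1.4) diverges.*

(iii) *Without the restart test, the iterates can converge to a nonstationary point of (5.4). The same is true of the original Yabe–Takano method and of the MYT method.*

*Proof.* (i) Take $w_1=2\epsilon$, $m=4\epsilon^2/\Delta$ and $\kappa=L/(2m)$. The gradient is $L$-Lipschitz, and $f_1-f_*\le w_1^2/m=\Delta$. By (5.5), $w_k\ge\epsilon$ for all $k\le\kappa\mu^2/(2\cdot10^5\epsilon^4)$.

(ii) We have $r_k\ge w_k^2/(2m)$ and $\cos\phi_k\ge a_k/2\ge20w_k^2/\mu$. Both claims now follow from (5.5).

(iii) Take $\mu=\infty$ in the construction. Then $a_k=2^{1-k}$ and $w_k^{-4}\le3w_1^{-4}$. The step lengths are $O(a_k)$, so the iterates converge. The Yabe–Takano direction is (2.2) with $\iota=0$ and constant $\tau_k$. The MYT direction has $\iota=1$ and $\tau_k=0$. The construction applies unchanged to both. Since $\theta_k>0$ throughout, it does not matter that these methods omit the maximum in (2.1). ∎

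Part (i) matches Theorem 3.3(i), and part (ii) matches Theorem 3.4(ii), including the dependence on $\mu$ and the condition number. Part (iii) shows that convergence theorems for the two earlier methods need a restriction on $u_k$ beyond $s_k^Tu_k\ne0$, even for strongly convex functions.

## 6. Conclusion

The free vector in the modified secant equation does not affect whether the DYT methods converge, but it decides their worst-case cost. Regular choices satisfy a first-power Zoutendijk condition and have complexity exponent 4. The new gradient has exponent 6 and can destroy linear convergence on strongly convex functions. The restart threshold enters these two bounds linearly and quadratically, respectively.

The functions in Theorem 5.1 and Corollary 5.3(i) depend on $\epsilon$. The steps in Theorem 5.2 are chosen adversarially among nearly exact Wolfe steps, so that theorem makes no claim about a particular line search code. For DYT2 and YT–HZ with $u_k=g_k$, our results place the exponent between 4 and 6 but do not determine it.
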